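\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\one{\mathbf 1}
\def\Y{\mathcal Y}
\def\clip{\operatorname{clip}}
\def\TV{\operatorname{TV}}
\def\layerrank{\operatorname{LayerRank}}

\title{The Minimax Bandit Regret of Every Ranking Polytope, at Every Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ranking polytope of position weights $a_1\ge\dots\ge a_n$ is the convex hull of all rearrangements of $a$. In the bandit game on this polytope, a player repeatedly ranks $n$ items, an adversary assigns losses to the items, and the player sees only the position-weighted total. We determine the minimax regret as a function of the weights and the horizon $T$, up to a factor that is polylogarithmic in $n$ and independent of $a$ and $T$.

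Suppose that every ranking has loss in $[-1,1]$ and that the weights do not sum to zero. Let $b_1\ge\dots\ge b_n$ be the distances of the weights from their median. Then the regret is within a factor $O(\log n)$ of
\[
\max_k\ \min\left\{\frac{kb_k}{b_1+\dots+b_k}\,T,\ \ \Big(\frac{kb_k}{\|b\|_2}\Big)^{2/3}n^{1/3}T^{2/3},\ \ \sqrt{nkT}\right\}.
\]
For reciprocal-rank weights this is about $n^{1/3}T^{2/3}$ throughout $n\le T\le n^4$, and power-law weights produce every exponent of $T$ between $1/2$ and $2/3$.

A second formula covers losses in the hypercube and, when the feedback carries an offset, losses in the unit ball of any symmetric norm. Up to factors polylogarithmic in $nT$, all these rates are attained with $\tilde O(n^3)$ operations per step.
\end{abstract}

\section{Introduction}

A system that presents ranked lists often learns only one number about each list, such as the revenue it produced. In a standard model, position $j$ has a known weight $a_j$ and item $i$ has a hidden loss $s_t(i)$, which may change adversarially with the time $t$. A ranking $\pi_t$ puts item $i$ in position $\pi_t(i)$, and the system observes
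\[
\ell_t=\sum_{i=1}^n a_{\pi_t(i)}s_t(i).
\]
Its \emph{regret} is its expected total loss over $T$ steps, minus the total loss of the best fixed ranking.

Ailon, Hatano and Takimoto \cite{AHT} studied equally spaced weights, whose rearrangements are the vertices of the permutahedron. They ended by asking about the polytopes given by other weights. The common weights in information retrieval are far from equally spaced: they include $1/\log_2(j+1)$ (discounted cumulative gain, DCG), $1/j$ (reciprocal rank), and geometric sequences. General bounds for linear bandits do not distinguish between these choices. Each has dimension $n-1$ and $n!$ vertices, so each receives a bound of about $n\sqrt T$, which is vacuous for the first $n^2$ steps.

We determine how the regret depends on the weights. The answer also shows when a ranker should pay for information by displaying random items in valuable positions.

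\section{Results, Techniques and Contribution}\label{sec:results}

Our main result, Theorem~\ref{thm:dual}, concerns the first regime of \cite{AHT}, in which every ranking has loss in $[-1,1]$. We call this the \emph{dual regime}. Let $b_1\ge\dots\ge b_n$ be the distances of the weights from their median, and put
\begin{equation}\label{eq:Lambda}
\Lambda=\max_{1\le k\le n}\ \min\left\{\frac{kb_k}{b_1+\dots+b_k}\,T,\ \ \Big(\frac{kb_k}{\|b\|_2}\Big)^{2/3}n^{1/3}T^{2/3},\ \ \sqrt{nkT}\right\}.
\end{equation}
For all weights with nonzero sum and all $T$, the minimax regret lies between $\Lambda/C$ and $C\Lambda\log n$, where $C$ is a universal constant. Table~\ref{tab} gives examples.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Weights $a_j$ & Minimax regret\\
\hline
equally spaced; DCG; $j^{-\alpha}$, $0<\alpha\le\frac12$ & $\min\{T,\ n\sqrt T\}$\\
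$j^{-\alpha}$, $\frac12<\alpha\le1$ & $\min\{T,\ n^{1-2\alpha/3}T^{2/3},\ n\sqrt T\}$\\
$j^{-\alpha}$, $\alpha>1$ & $\min\{T,\ n(T/n)^{2\alpha/(4\alpha-1)},\ n\sqrt T\}$\\
$2^{-j}$ & $\min\{T,\ \sqrt{nT\log(2+T/n)},\ n\sqrt T\}$\\
$m<n/2$ ones, then zeros & $\min\{T,\ \sqrt{nmT}\}$\\
\hline
\end{tabular}
\caption{The dual regime, up to powers of $\log n$ and constants depending on $\alpha$.}\label{tab}
\end{table}

With reciprocal-rank weights, learning therefore starts after about $n$ steps, and the rate $n\sqrt T$ becomes correct only at $T\approx n^4$. With DCG weights, about $n^2$ steps are needed before learning starts.

Our second result, Theorem~\ref{thm:general}, gives a similar formula when $s_t$ is bounded in an arbitrary symmetric norm and the observed loss includes an offset that does not depend on the ranking. It covers, with no added offset, the \emph{hypercube regime} in which $a\ge0$ and $s_t\in[0,1]^n$. There the regret can pass through four phases. For $a_j=j^{-3/4}$ it is successively about $n^{1/4}T$, $n\sqrt T$, $(nT)^{2/3}$ and $n^{5/4}\sqrt T$, with transitions at $T=n^{3/2}$, $n^2$ and $n^{7/2}$.

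Finally, Theorem~\ref{thm:fast} attains all these rates, up to factors polylogarithmic in $nT$, with $\tilde O(n^3)$ operations per step and no computation of permanents.

The upper bound writes the polytope as a Minkowski sum of $O(\log n)$ layers, where layer $k$ involves about $k$ positions. A layer can be ignored, learned from forced exploration, or given to a bandit algorithm. These options cost the three terms of (\ref{eq:Lambda}).

The harder direction is to show that no player does better. We use the fact that the vertices lie on a sphere. By adding a known linear loss, the adversary can charge the player the squared distance from a reference ranking. The same squared distance bounds what the player learns, so every exploration strategy pays in proportion to its information. Rapidly decaying weights need a further step, in which the reference ranking is revised in phases, from the top down.

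We now turn to earlier work. Exponential weights has regret $O(\sqrt{nT\log N})$ on $N$ vertices \cite{CBL,BCK}, and $\tilde O(n\sqrt T)$ is attainable in polynomial time \cite{HK}. See \cite{Wei} for a recent perturbation method for general action sets. The BanditRank algorithm of \cite{AHT} has regret $O(n^{3/2}\sqrt T)$ on the permutahedron and takes time $O(n^3)$ per step. The last row of Table~\ref{tab} is known, with sharper logarithmic factors \cite{Auer,CHK,Ito,BCC}. We know of no earlier characterization for general weights.

The effect of geometry on regret has been studied for particular bodies \cite{Shamir,BCL}. Rates of $T^{2/3}$ arise in ranking with feedback on the top item only \cite{CT}. They also arise in sparse linear bandits with informative but costly actions \cite{HLW}, which is the closest precedent for the middle term of (\ref{eq:Lambda}).

Several of our ingredients are borrowed. Minkowski decompositions of permutahedra are classical \cite{Post}. Hiding one good item in each of several groups behind shared noise follows \cite{CHK}, and lower bounds built from successive phases appear in \cite{LWZ}. The efficient algorithm combines two-level hashing \cite{FKS}, Goemans's sorting network formulation \cite{Goemans}, sampling shaped by a barrier \cite{AHR}, and a master algorithm with bonuses \cite{Corral,LZZZ}.

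\section{Definitions and Problem Statement}\label{sec:def}

Throughout, $n\ge16$ and the weights $a_1\ge\dots\ge a_n$ are not all equal. The letter $C$ stands for a positive universal constant whose value may change, $\tilde O$ hides powers of $\log(nT)$, and $x'y$ is the inner product. We write $\one_S$ for the indicator vector of $S$. For $x\in\R^n$ and a permutation $\pi$, let $x_\pi=(x_{\pi(1)},\dots,x_{\pi(n)})$, and let $P(x)$ be the convex hull of all the $x_\pi$.

Let $c=a-a_{\lceil n/2\rceil}\one$ be the centered weights. The vector $b$ lists the numbers $|c_j|$ in nonincreasing order, and $b_j=0$ for $j>n$.

A norm $\|\cdot\|$ is \emph{symmetric} if it is invariant under permutations and sign changes of coordinates. Such a norm is monotone in the absolute values of the coordinates. Its dual is $\|\cdot\|_*$. We put
\[
\phi_k=\|\one_{\{1,\dots,k\}}\|,\qquad \rho_k=kb_k/\phi_k ,
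\]
and recall that $\|\one_{\{1,\dots,k\}}\|_*=k/\phi_k$.

\paragraph{The game.} Fix a symmetric norm and a number $\sigma\ge\|c\|_*$. Before play starts, the adversary chooses vectors $s_t$ with $\|s_t\|\le1$ and offsets $\xi_t\in[-\sigma,\sigma]$. At step $t$ the player chooses $\pi_t$, possibly at random, and observes
\[
\ell_t=c_{\pi_t}'s_t+\xi_t\in[-2\sigma,2\sigma].
\]
The regret is $\E\sum_tc_{\pi_t}'s_t-\min_\pi\sum_tc_\pi's_t$, and $R_T$ is its minimax value.

In the two regimes of Section~\ref{sec:results}, the adversary can create an offset by shifting all item losses equally. This leads to the following lemma, proved in Appendix~\ref{app}.

\begin{lem}\label{lem:regimes}
Up to universal constant factors, the minimax regret
\begin{enumerate}
\item in the dual regime, with $\sum_ja_j\ne0$, equals $R_T$ for $\sigma=1$ and $\|s\|=\sum_jb_js_j^*$, where $s^*$ lists the numbers $|s(i)|$ in nonincreasing order;
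\item in the hypercube regime equals $R_T$ for $\sigma=2\|a\|_1$ and $\|s\|=\|s\|_\infty$.
\end{enumerate}
\end{lem}

\paragraph{Splittings and layers.} A \emph{splitting} expresses $c$ as a sum of nonincreasing vectors that vanish at coordinate $\lceil n/2\rceil$. Each such vector is a \emph{summand}. A summand $u$ has $|u_j|\le|c_j|$ for all $j$, so $\|u\|_*\le\sigma$. For nonincreasing $u$ and $v$, the rearrangement inequality shows that support functions add, and hence
\begin{equation}\label{eq:mink}
P(u+v)=P(u)+P(v).
\end{equation}

Let $\clip(c,\beta)$ be obtained by projecting each entry of $c$ onto $[-\beta,\beta]$. For each power of two $k\le n$, \emph{layer $k$} is
\[
c^{(k)}=\clip(c,b_k)-\clip(c,b_{2k}),
\]
and its \emph{height} is $\lambda_k=b_k-b_{2k}\le b_k$. The $L=1+\lfloor\log_2n\rfloor$ layers form a splitting. Layer $k$ has fewer than $2k$ nonzero entries. At least $k$ of its entries have absolute value $\lambda_k$, and none is larger. Therefore
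\begin{equation}\label{eq:layer}
\begin{aligned}
\|c^{(k)}\|_1&\le2k\lambda_k, &\qquad k\lambda_k^2\le\|c^{(k)}\|_2^2&\le2k\lambda_k^2,\\
\|c^{(k)}\|&\le2\lambda_k\phi_k, & \|c^{(k)}\|_*&\le2k\lambda_k/\phi_k .
\end{aligned}
\end{equation}

\section{Algorithm $\layerrank$ and its Guarantee}\label{sec:upper}

Algorithm~\ref{alg} takes a splitting $c=h+g+z$. A \emph{head learner} plays in $P(h)$, a \emph{tail learner} plays in $P(g)$, and $z$ is left in place. With probability $q$ the algorithm \emph{probes}, by rearranging a further summand $e$ at random. We write $\bar e$ for $e$ with its mean subtracted from every entry. By (\ref{eq:mink}), both means prescribed in the algorithm belong to $P(c)$.

\begin{algorithm}[t]
\caption{$\layerrank(h,g,z,e,q,T)$}\label{alg}
\begin{algorithmic}[1]
\STATE given: a splitting $c=h+g+z$, a summand $e\ne0$, and $q\in(0,1/2]$
\FOR{$t=1,\dots,T$}
\STATE get $x_t\in P(h)$ from the head learner and $y_t\in P(g)$ from the tail learner
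\STATE draw a permutation $\omega$ with $\E c_\omega=x_t+y_t+z$
\IF{an independent coin of bias $q$ lands heads}
\STATE draw a uniformly random permutation $\tau$
\STATE play a random $\pi_t$ with $\E c_{\pi_t}=(c-e)_\omega+e_\tau$, and observe $\ell_t$
\STATE set $F_t=0$ and $\tilde s_t=(n-1)\ell_t\,\bar e_\tau/(q\|\bar e\|_2^2)$
\ELSE
\STATE play $\pi_t=\omega$, observe $\ell_t$, and set $F_t=\ell_t/(1-q)$ and $\tilde s_t=0$
\ENDIF
\STATE give $F_t$ to the head learner and $\tilde s_t$ to the tail learner
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
Suppose $h$ has at most $k$ nonzero entries. With the learners described in the proof, $\layerrank$ has regret at most
\begin{equation}\label{eq:upper}
C\left(\sigma\sqrt{nkT\log n}+\big(\|z\|_*+q\|e\|_*\big)T+\frac{\sigma\|g\|_1}{\|e\|_2}\sqrt{\frac{nT\log n}{q}}\right).
\end{equation}
\end{thm}

Both learners use the standard bound for entropic mirror descent \cite[Ch.~28]{LS}. Let $K$ be a compact convex subset of $\{y\in\R_{\ge0}^N:\sum_iy(i)=M\}$ containing the starting point $y_1=(M/N)\one$. If the learning rate $\eta$ and the loss vectors $f_t$ satisfy $\eta\|f_t\|_\infty\le1$, then for all $y\in K$,
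\begin{equation}\label{eq:md}
\sum_t(y_t-y)'f_t\le\frac{M\ln N}{\eta}+\eta\sum_{t,i}y_t(i)f_t(i)^2 .
\end{equation}

\begin{proof}
Let $\pi^*$ be a best ranking. A probe changes the expected loss by $\E(e_\tau-e_\omega)'s_t\le2\|e\|_*$. So the regret is at most
\begin{equation}\label{eq:split}
\E\sum_t(x_t-h_{\pi^*})'s_t+\E\sum_t(y_t-g_{\pi^*})'s_t+2\big(\|z\|_*+q\|e\|_*\big)T .
\end{equation}

\emph{The tail learner.} We have $\E\bar e_\tau=0$ and
\[
\E[\bar e_\tau e_\tau']=\frac{\|\bar e\|_2^2}{n-1}\big(\mathrm{Id}-\one\one'/n\big).
\]
Thus, given the past, $\E\tilde s_t$ differs from $s_t$ by a multiple of $\one$, which does not affect regret. Zero is a median of the entries of $e$, and a median is within one standard deviation of the mean. Hence $\|e\|_2^2\le2\|\bar e\|_2^2$, and for every $i$,
\[
\E\,\tilde s_t(i)^2\le V:=\frac{8\sigma^2n}{q\|e\|_2^2}.
\]
Put $\eta=\sqrt{\ln n/(VT)}$. Obtain $f_t$ from $\tilde s_t$ by replacing entries of absolute value above $1/\eta$ with zero. This changes the mean of each entry by at most $\eta V$.

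Write $g=g^+-g^-$ for the positive and negative parts. By (\ref{eq:mink}), $P(g)=P(g^+)-P(g^-)$. Run mirror descent on $P(g^+)$ with losses $f_t$ and on $P(g^-)$ with losses $-f_t$, and let $y_t$ be the difference of the iterates. By (\ref{eq:md}) and the bound on the bias, the second sum in (\ref{eq:split}) is at most
\[
\|g\|_1\Big(\frac{\ln n}{\eta}+3\eta VT\Big)=4\|g\|_1\sqrt{VT\ln n}.
\]

\emph{The head learner.} Given the past and the head learner's current random choices,
\begin{equation}\label{eq:F}
|F_t|\le4\sigma,\qquad \E F_t=x_t's_t+o_t,
\end{equation}
where $o_t=(y_t+z)'s_t+\xi_t$ is determined by the past. We may assume $h\ne0$. We run CombBand \cite{CBL} on the at most $n^k$ vertices $x$ of $P(h)$, lifted to $\tilde x=(x,1)$, and check that its analysis applies to this feedback.

Put $\eta=\sigma^{-1}\sqrt{k\ln n/(nT)}$ and $\gamma=4\sigma n\eta$. If $\gamma>1$, the trivial bound $2\sigma T$ suffices. Otherwise draw $x_t$ from the mixture $p_t$ of the uniform distribution, with weight $\gamma$, and exponential weights with rate $\eta$ on the estimates
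\[
\tilde\ell_t(x)=F_t\,\tilde x'\Sigma_t^+\tilde x_t,\qquad \Sigma_t=\E_{x\sim p_t}[\tilde x\tilde x'].
\]
By (\ref{eq:F}), $\E\tilde\ell_t(x)=x's_t+o_t$. The lifted vertices span at most $n$ dimensions, so $\E\sum_xp_t(x)\tilde\ell_t(x)^2\le16\sigma^2n$.

Let $\Sigma$ be the second moment matrix of the uniform distribution. By symmetry, $\tilde x'\Sigma^+\tilde x$ is the same for all vertices, so it equals the rank of $\Sigma$. Since $\Sigma_t\succeq\gamma\Sigma$, we get $|\tilde\ell_t(x)|\le4\sigma n/\gamma=1/\eta$. Now (\ref{eq:md}) on the simplex bounds the first sum in (\ref{eq:split}) by
\[
\frac{k\ln n}{\eta}+16\eta\sigma^2nT+2\gamma\sigma T=25\sigma\sqrt{nkT\ln n}.\qedhere
\]
\end{proof}

\section{The Lower Bound}\label{sec:lower}

The adversary also uses a splitting, $c=u+v$. It charges the player for rearranging $u$, and concedes the information that can be gained by rearranging $v$.

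\begin{thm}\label{thm:lower}
Let $c=u+v$ be a splitting, let $1\le k\le n$ and $0<\Delta\le\rho_k$, and put $I=\Delta\|u\|+\|v\|_2^2$. If
\begin{equation}\label{eq:Tsmall}
T\le\frac{n\sigma^2}{\Delta^2}\min\Big\{k,\ \frac{(kb_k)^2}{I}\Big\},
\end{equation}
then $R_T\ge\Delta T/C$.
\end{thm}

To keep the offsets bounded, we use noise with density
\[
f(x)=\frac3\sigma\Big(1-\frac{2|x|}{\sigma}\Big)^2,\qquad |x|\le\sigma/2 .
\]
Distinct shifts of $f$ have infinite relative entropy, so the following lemma replaces the usual chain rule. It is proved in Section~\ref{sec:tv}.

\begin{lem}\label{lem:tv}
Let $\mathbb P$ and $\mathbb Q$ be laws of a sequence of observations of bounded length, ended by a common stopping rule. Suppose that under both laws each observation, given the past, has a shift of $f$ as its density. Let $\chi_t$ be the difference of the two shifts at step $t$, and put $Z=\sum_t\chi_t^2/\sigma^2$. Then the total variation distance satisfies $\TV(\mathbb P,\mathbb Q)\le5(\E_{\mathbb P}Z)^{1/3}$.
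\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We construct a random sequence of losses and offsets, independent of the player. We will use that, for nonincreasing $x,y$ and every $\pi$,
\begin{equation}\label{eq:sphere}
(x_\pi-x)'y\le0,\qquad (x_\pi-x)'x=-\tfrac12\|x_\pi-x\|_2^2 .
\end{equation}

If $k>n/16$, replace $k$ by $\lfloor n/16\rfloor\ge k/32$ and $\Delta$ by $\Delta/32$. The hypotheses persist, so we may assume $k\le n/16$. Put $k'=\lceil k/2\rceil$. After negating and reversing $c,u,v$ if necessary, we have $c_{k'}\ge b_k$. In either case at least $n/2$ entries of $c$ are nonpositive. So the \emph{pool}
\[
U=\{j:-b_k\le c_j\le0\}
\]
contains at least $n/2-k\ge7n/16$ positions.

\paragraph{The phases.} For $l\ge0$ let $\beta_l=2^lb_k$. Define the class $Q_l=\{j\le k':\beta_l\le c_j<2\beta_l\}$, and let $k_l=|Q_l|$. Call $l$ \emph{good} if
\begin{equation}\label{eq:good}
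8k_l\beta_l\ge k'b_k\qquad\text{and}\qquad 8k_l\beta_l\ge\sum_{l'\le l}k_{l'}\beta_{l'} .
\end{equation}
The other classes have total size at most
\[
\frac18\sum_{l\ge0}\Big(k'2^{-l}+\sum_{l'\le l}k_{l'}2^{l'-l}\Big)=\frac{k'}2 .
\]
So the good classes contain at least $k/4$ positions. For good $l$ put
\[
J_l=I+k_l\beta_l^2,\qquad T_l=\frac{512\,n\sigma^2(k_l\beta_l)^2}{\Delta^2J_l}.
\]
If some good $l$ has $k_l\beta_l^2\le I$, then $T_l\ge T$ by (\ref{eq:Tsmall}) and (\ref{eq:good}). Otherwise $T_l\ge256\,n\sigma^2k_l/\Delta^2$ for every good $l$, and these numbers sum to at least $T$. We can therefore divide the $T$ steps into phases indexed by good values of $l$, where phase $l$ has length at most $\lceil T_l\rceil$. The phases are played in \emph{decreasing} order of $l$.

\paragraph{One phase.} The adversary maintains a reference ranking, initially the identity. At the start of a phase we rename every item by its reference position, so that the reference ranking is again the identity. Let $N$ be the length of the phase, and write $Q,K,\beta,J$ for $Q_l,k_l,\beta_l,J_l$.

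Fix disjoint groups $U_j\subseteq U$, for $j\in Q$, each of size $m=\lfloor|U|/K\rfloor$. Then $m\ge7$ and $mK\ge3n/8$. Each group is independently \emph{active} with probability $1/2$. If $U_j$ is active, choose $i_j\in U_j$ uniformly and put
\[
\zeta^j=\one_{\{i_j\}}-\tfrac1m\one_{U_j}.
\]
Otherwise put $\zeta^j=0$. Let $\zeta=\sum_j\zeta^j$. Define $w_i=\operatorname{sign}(c_i)$ if $|c_i|>2\beta$, and $w_i=0$ otherwise. For a universal constant $\delta\le1/64$, fixed below, let
\[
D=\delta\Delta,\qquad\epsilon=\frac{D}{K\beta},\qquad\mu=\frac{D}{1000J}.
\]
Throughout the phase the adversary plays
\[
s_t=-\mu u-\epsilon(w+\zeta),\qquad \xi_t=\epsilon\,c'\zeta+\nu_t ,
\]
where the $\nu_t$ are independent with density $f$. When the phase ends, it exchanges the items in reference positions $j$ and $i_j$, for every active group $U_j$.

These moves are legal. We have $\mu\|u\|\le\delta$, and $\epsilon\phi_k\le16\delta$ by (\ref{eq:good}) and $\Delta\le\rho_k$. The vector $w$ has at most $k$ nonzero entries, so $\|w\|\le\phi_k$. The vector $\zeta$ is an indicator of at most $k$ items minus an average of such indicators, so $\|\zeta\|\le2\phi_k$. Hence $\|s_t\|\le49\delta\le1$ and $|\xi_t|\le32\delta\sigma+\sigma/2\le\sigma$.

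The \emph{gain} of a ranking $\pi$ is the loss it saves relative to the reference ranking. With $d=c_\pi-c$, it equals $\mu\,d'u+\epsilon\,d'(w+\zeta)$. We show that the \emph{final} reference ranking has expected gain at least $D/5$ per step in every phase, while the player's expected gain averages at most $D/10$. This gives $R_T\ge DT/10$.

\paragraph{The final reference ranking.} In the names of the current phase, this ranking is $\pi=\theta\circ\tau$. Here $\tau$ is the product of the current exchanges and $\theta$ is the product of the later ones. The permutation $\theta$ of positions is independent of $\zeta$, and it moves only positions in $U$ and in lower classes. In particular $d'w=0$.

Since $\E\zeta=0$ and $\theta$ fixes $Q$ pointwise,
\[
\E[d'\zeta^j\mid\theta]=\frac12\Big(1-\frac1m\Big)\Big(c_j-\frac1m\sum_{i\in U_j}c_{\theta(i)}\Big).
\]
At most $k$ positions $i\in U$ have $c_{\theta(i)}>0$, and each of these values is below $\beta$. Also $k/m\le K/6$. Summing over $j\in Q$ gives
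\[
\epsilon\,\E[d'\zeta]\ge\tfrac12\cdot\tfrac67\cdot\tfrac56\,\epsilon K\beta\ge D/3 .
\]

Let $S$ be the set of positions moved by $\pi$. Each exchange involves a distinct class position and a pool position of no larger absolute weight. By (\ref{eq:good}),
\[
\sum_{i\in S}c_i^2\le2\sum_{l'\le l}k_{l'}(2\beta_{l'})^2\le64K\beta^2 .
\]
By (\ref{eq:sphere}), $d'u\ge d'c=-\frac12\|d\|_2^2\ge-2\sum_{i\in S}c_i^2\ge-128J$. The expected gain is therefore at least $D/3-0.128D\ge D/5$.

\paragraph{The price of exploration.} Fix the player's coins and all variables of earlier phases. Let $\hat c=\clip(c,2\beta)$, and write
\[
d_t=c_{\pi_t}-c,\qquad \hat d_t=\hat c_{\pi_t}-\hat c .
\]
We have $\|w+\zeta\|_\infty\le1$ and $(c-\hat c)'(w+\zeta)=\|c-\hat c\|_1$. It follows that $(d_t-\hat d_t)'(w+\zeta)\le0$. Also $\hat d_t'w\le0$. Using $\|\hat d_t\|_\infty\le4\beta$ and $\|\zeta\|_1\le2K$, we obtain
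\begin{equation}\label{eq:gain1}
\epsilon\,d_t'(w+\zeta)\le\epsilon\,\hat d_t'\zeta\le8D .
\end{equation}
Next, $\|d_t\|_2^2\le2\|u_{\pi_t}-u\|_2^2+8\|v\|_2^2$. So (\ref{eq:sphere}) gives
\begin{equation}\label{eq:gain2}
d_t'u\le-\tfrac12\|u_{\pi_t}-u\|_2^2\le\min\big\{0,\ 2I-\tfrac14\|d_t\|_2^2\big\}.
\end{equation}

Let $G$ be the player's total gain in the phase, and put $W=40000NJ$. If $\sum_t\|d_t\|_2^2>W$, then (\ref{eq:gain1}) and (\ref{eq:gain2}) give $G\le8DN+2\mu IN-10DN\le0$. Define $Y=0$ in this case, and $Y=\sum_t\hat d_t$ otherwise. In both cases
\begin{equation}\label{eq:G}
G\le\epsilon\,Y'\zeta,\qquad\|Y\|_\infty\le4\beta N .
\end{equation}
Stop the observations just before the first step at which the running sum of $\|d_t\|_2^2$ would exceed $W$. The vector $Y$ is a function of the stopped observations.

\paragraph{What the player learns.} If $N=1$, then $\pi_t$ is independent of $\zeta$ and $\E G\le0$. So assume $N\ge2$, which implies $N\le2T_l$. The offset was chosen so that
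\[
\ell_t=-c_{\pi_t}'(\mu u+\epsilon w)-\epsilon\,d_t'\zeta+\nu_t .
\]
For $i\in U_j$, let $\mathbb P_i$ be the law of the stopped observations given that $U_j$ is active and $i_j=i$. Let $\mathbb P_i^0$ be their law given that $U_j$ is inactive; it is the same for all $i\in U_j$. For a vector $x$, let $x[i]$ denote $x(i)$ minus the average of $x$ over the group of $i$. Put $Z_i=\epsilon^2\sum_td_t[i]^2/\sigma^2$, summed over the steps before stopping.

Apply Lemma~\ref{lem:tv} conditionally on the other groups, and then use Jensen's inequality. As each group is inactive with probability $1/2$,
\[
\TV(\mathbb P_i^0,\mathbb P_i)\le5(\E_i^0Z_i)^{1/3}\le5(2\,\E Z_i)^{1/3}.
\]
The stopping rule ensures $\sum_iZ_i\le\epsilon^2W/\sigma^2$. By concavity, the average of these distances over the $mK$ items in groups is at most
\[
5\Big(\frac{2\epsilon^2W}{\sigma^2mK}\Big)^{1/3}\le C\Big(\frac{D^2NJ}{n\sigma^2(K\beta)^2}\Big)^{1/3}\le C\delta^{2/3}.
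\]
The numbers $Y[i]$ sum to zero over each group, and $|Y[i]|\le8\beta N$. Hence (\ref{eq:G}) yields
\[
\E G\le\frac{\epsilon}{2m}\sum_i\big(\E_iY[i]-\E_i^0Y[i]\big)\le\frac{\epsilon}{2m}\cdot mK\cdot16\beta N\cdot C\delta^{2/3}=8C\delta^{2/3}DN .
\]
For a small enough universal $\delta$ this is at most $DN/10$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tv}}\label{sec:tv}

The function $\sqrt f$ is absolutely continuous, and its derivative has squared $L^2$ norm $12/\sigma^2$. So the Hellinger affinity of two shifts satisfies
\[
\int\sqrt{f(x)f(x-\chi)}\,dx\ge1-6\chi^2/\sigma^2 .
\]
Fix $\alpha>0$, and stop the sequence just before the first step that would take the running sum of $\chi_t^2/\sigma^2$ above $\alpha$. The stopped laws have affinity $A\ge1-6\alpha$. This is trivial if $\alpha\ge1/6$. Otherwise it follows by induction on the length, since $(1-6z)(1-6(\alpha-z))\ge1-6\alpha$ for $0\le z\le\alpha$. Their total variation distance is thus at most $\sqrt{1-A^2}\le\sqrt{12\alpha}$.

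For any event $B$, the event $B\cap\{Z\le\alpha\}$ is determined by the stopped sequence. By Markov's inequality,
\[
\mathbb P(B)\le\mathbb Q(B)+\sqrt{12\alpha}+\E_{\mathbb P}Z/\alpha .
\]
Take $\alpha=(\E_{\mathbb P}Z)^{2/3}$, or let $\alpha\to0$ if this is zero. \qed

\section{The Minimax Regret}\label{sec:minimax}

We now choose the splittings so that the two bounds meet.

\begin{thm}\label{thm:dual}
For all weights with $\sum_ja_j\ne0$ and all $T\ge1$, the minimax regret in the dual regime lies between $\Lambda/C$ and $C\Lambda\log n$, where $\Lambda$ is given by (\ref{eq:Lambda}).
\end{thm}

\begin{proof}
Use the norm in Lemma~\ref{lem:regimes}(1). Then $\sigma=1$, $\phi_k=b_1+\dots+b_k$, $\|c\|=\|b\|_2^2$ and $\|c\|_*\le1$.

For the lower bound, apply Theorem~\ref{thm:lower} with a maximizing $k$, with $\Delta=\Lambda/T$, and with $u=c$, $v=0$. Here $I=\Delta\|b\|_2^2$, and the hypotheses say exactly that $\Lambda$ is at most each of the three terms in (\ref{eq:Lambda}).

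For the upper bound, put layer $k$ into $z$, $g$ or $h$ according to whether the first, second or third term for $k$ is smallest. That term is at most $\Lambda$. The first term of (\ref{eq:upper}) is then at most $C\Lambda\sqrt{\log n}$, and (\ref{eq:layer}) gives
\[
\|z\|_*T\le2L\Lambda,\qquad\frac{\|g\|_1}{\|b\|_2}\le\frac{2L\Lambda^{3/2}}{\sqrt n\,T}.
\]
Take $e=c$ and $q=L\Lambda/T$. If $q\le1/2$, Theorem~\ref{thm:upper} bounds the regret by $CL\Lambda$. Otherwise the trivial bound $2T$ does.
\end{proof}

For other norms it can be cheaper to probe with only part of $c$. Probing with $j$ positions and probability $q$ costs about $q\rho_j$ per step, and supplies variance about $qjb_j^2$. Accordingly, with $j$ and $k$ ranging over the nonzero entries of $b$, define
\begin{align*}
E_k&=\min_j\ \min_{0<q\le1}\left\{q\rho_jT+\sigma kb_k\sqrt{\frac{nT}{qjb_j^2}}\right\},\\
\Gamma&=\max_k\ \min\Big\{\rho_kT,\ E_k,\ \sigma\sqrt{nkT}\Big\}.
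\end{align*}

\begin{thm}\label{thm:general}
For all weights, all symmetric norms, all $\sigma\ge\|c\|_*$ and all $T\ge1$,
\[
\frac{\Gamma}{C\log n}\le R_T\le C\,\Gamma\log^{5/2}n .
\]
The same bounds hold in the hypercube regime, with $\rho_k=kb_k$ and $\sigma=2\|a\|_1$.
\end{thm}

\begin{proof}
The last sentence follows from Lemma~\ref{lem:regimes}(2).

\emph{Lower bound.} Let $k$ attain $\Gamma$. Put $\Delta=\Gamma/(2T)$ and $I_0=n\sigma^2(kb_k)^2/(\Delta^2T)$. For each $j$, substitute $q=\min\{1,\Delta/\rho_j\}$ into the definition of $E_k$. Since $E_k\ge2\Delta T$ and $q\rho_jT\le\Delta T$, we get $qjb_j^2\le I_0$. That is,
\[
jb_j^2\le I_0\ \text{ if }\rho_j\le\Delta,\qquad \Delta b_j\phi_j\le I_0\ \text{ if }\rho_j>\Delta .
\]
Put layers of the first kind into $v$, and those of the second kind into $u$. By (\ref{eq:layer}) and the triangle inequality,
\[
\Delta\|u\|+\|v\|_2^2\le2LI_0+2L^2I_0\le4L^2I_0 .
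\]
Theorem~\ref{thm:lower} therefore applies with $\Delta/(2L)$ in place of $\Delta$.

\emph{Upper bound.} Assign the layers to $z$, $g$ and $h$ as before, using the three terms in $\Gamma$. The head and $z$ contribute at most $CL\Gamma$ to (\ref{eq:upper}). If $g=0$, a small enough $q$ finishes the proof.

Otherwise let $k$ maximize $kb_k$ among the layers of $g$. Then $\|g\|_1\le2Lkb_k$ and $E_k\le\Gamma$. Let $(j,q_0)$ attain $E_k$. The heights of the layers $i>j/2$ sum to at least $b_j$, so one of them has $\lambda_i\ge b_j/L$. Take
\[
e=\frac{b_j}{L\lambda_i}\,c^{(i)},\qquad q=\frac{q_0j}{4i}\le\frac12 .
\]
Then $e$ is a summand. By (\ref{eq:layer}) and $\phi_j\le2\phi_i$, we have $q\|e\|_*\le q_0\rho_j$ and $q\|e\|_2^2\ge q_0jb_j^2/(4L^2)$. The remaining terms of (\ref{eq:upper}) are thus at most $CL^{5/2}E_k$.
\end{proof}

\section{An Efficient Algorithm based on Hashing and Sorting Networks}\label{sec:fast}

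Entropic projection onto a ranking polytope, and decomposition of a point into vertices, take time $O(n^2)$ \cite{Suehiro}. The only expensive part of $\layerrank$ is therefore the head learner, which inherits the permanent computations of CombBand. We now replace it.

\begin{thm}\label{thm:fast}
There is a head learner with which $\layerrank$ satisfies (\ref{eq:upper}) with the first term replaced by $\tilde O(\sigma\sqrt{nkT})$. After polynomial-time preprocessing, each step takes $\tilde O(n^2+k^3)$ arithmetic operations.
\end{thm}

By (\ref{eq:mink}) we can run separate learners, with independent coins, for the positive and negative parts of $h$. Each receives feedback of the form (\ref{eq:F}), with $-s_t$ in place of $s_t$ for the negative part. So assume $h\ge0$ and $1\le k\le n$. Put $r=\lceil C\log(nT)\rceil$ for a large $C$, and $\nu=\lceil n/k\rceil$. We may assume $T\ge3$ and $T\ge4\nu\ln T$, since otherwise the trivial regret bound suffices.

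\begin{lem}\label{lem:slots}
One can construct a random polytope $\Y=\{y\in\R_{\ge0}^M:Ay=a_0\}$ with $M=\tilde O(k)$ that contains a strictly positive point. Some of its coordinates $j$, called slots, carry nonempty lists $V_j$ of at most $\nu$ items, and the following hold.
\begin{enumerate}
\item For every $y\in\Y$ and all choices $i_j\in V_j$, the sum $\sum_jy(j)\one_{\{i_j\}}$ over the slots belongs to $P(h)$.
\item Each fixed vertex of $P(h)$ has this form with probability at least $1-1/T$.
\end{enumerate}
\end{lem}

\begin{proof}
Partition the items at random into $k$ buckets of nearly equal size. Hash each bucket $B$, independently $r$ times, into $r^2$ cells. Each nonempty cell is a slot, and its list consists of its items. Let $y^{B,p}\in\R^{r^2}$ hold the variables for hash $p$ of bucket $B$, with zeros for the empty cells.

We require $y^{B,p}\in P(v^{B,p})$ for some nonnegative nonincreasing vectors $v^{B,p}$. We also require that the concatenation of the vectors $\sum_pv^{B,p}$, over all buckets, belongs to $P(h)$. Here and below, zeros are added or removed to match lengths.

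Recall that $x\in P(v)$ if and only if $v$ majorizes $x$. The cells of one hash are disjoint, so their contribution to the sum in (1) is majorized by $v^{B,p}$. By (\ref{eq:mink}), the contribution of bucket $B$ is majorized by $\sum_pv^{B,p}$. The buckets are disjoint, so (1) follows.

A fixed vertex has at most $k$ items in its support. With probability at least $1-k2^r/r!$, every bucket gets fewer than $r$ of them. Each hash then separates the support items of its bucket with probability at least $1/2$. Except with further probability $k2^{-r}$, every bucket has such a hash. Using only one such hash in each bucket proves (2).

To describe $\Y$ compactly we use the construction of \cite{Goemans}. Take a sorting network with input $y$ and output $v$, and introduce a variable for each wire. For a comparator with inputs $w_1,w_2$ and outputs $w_3,w_4$, impose $w_1+w_2=w_3+w_4$, $w_3\ge w_1$ and $w_3\ge w_2$. Each comparator's output majorizes its input, and every rearrangement of a nonincreasing $v$ is a feasible input. So for such $v$ these linear constraints express $y\in P(v)$.

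A network on $N$ wires needs only $O(N\log^2N)$ comparators. Adding slack variables, and deleting coordinates that vanish identically, gives the stated form.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
We use mirror descent with the regularizer $-\sum_j\ln y(j)$. Let $y_1$ be its minimizer on $\Y$, so that $\sum_jy(j)/y_1(j)=M$ throughout $\Y$. Run the method from $y_1$ on the smaller set $\Y_T=(1-1/T)\Y+y_1/T$. The standard analysis \cite[Ch.~28]{LS} gives, whenever all $\eta|y_t(j)f_t(j)|\le1/2$,
\begin{equation}\label{eq:lb}
\sum_t(y_t-y)'f_t\le\frac{M\ln T}{\eta}+\eta\sum_{t,j}y_t(j)^2f_t(j)^2\qquad(y\in\Y_T).
\end{equation}
A master runs this method on $\Y$. Each slot $j$ runs it on the simplex over $V_j$, producing a distribution $p_{t,j}$. Put $\bar s_t(j)=p_{t,j}'s_t$ for slots, and $\bar s_t(j)=0$ for other coordinates. By Lemma~\ref{lem:slots}(1), $|y'\bar s_t|\le\sigma$ on $\Y$.

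\emph{Sampling.} Let $D_t=\operatorname{diag}(y_t)$, and let $\Pi_t$ be the orthogonal projection onto $\ker(AD_t)$. Let $\psi$ be the image under $\Pi_t$ of a uniform vector of signs, replaced by zero if its $\ell_\infty$ norm exceeds $r$. Then $\E\psi=0$. By Hoeffding's inequality, $\E\psi\psi'$ is within $2M^2e^{-r^2/2}$ of $\Pi_t$ in spectral norm.

Put $\tilde y=y_t+D_t\psi/r\in\Y$. Draw $i_j\sim p_{t,j}$ independently, and output
\[
x_t=\sum_j\tilde y(j)\one_{\{i_j\}}\in P(h).
\]

\emph{The comparator.} At an expected cost of $2\sigma$, assume that Lemma~\ref{lem:slots}(2) represents $h_{\pi^*}$. Shrink the representing point and item choices into the smaller sets, obtaining $y^*$ and $p_j^*$. This costs at most $4\sigma$. It remains to bound
\begin{equation}\label{eq:two}
\E\sum_t(y_t-y^*)'\bar s_t+\sum_jy^*(j)\ \E\sum_t(p_{t,j}-p_j^*)'s_t .
\end{equation}

\emph{The slots.} Slot $j$ receives the vector whose only nonzero entry is $F_t/(y_t(j)p_{t,j}(i_j))$, at item $i_j$. By (\ref{eq:F}), its mean on $V_j$ is $s_t$ plus a constant.

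The slot starts afresh at time $1$, and whenever $y_t(j)$ drops below half of its value $\underline y$ at the latest start. There are at most $1+\log_2T$ starts. Between starts it uses the rate $\underline y\sqrt{\nu\ln T/T}/(8\sigma)$. By (\ref{eq:lb}), its estimated regret on this interval is at most $H/\underline y$, where
\[
H=16\sigma\sqrt{\nu T\ln T}.
\]
Define the bonus $\beta_t(j)=H/y_t(j)$ if slot $j$ starts at time $t$, and $\beta_t(j)=0$ otherwise. The second term of (\ref{eq:two}) is then at most $\E\sum_t\beta_t'y^*$.

\emph{The master.} Let $\hat f_t=rF_tD_t^{-1}\psi$, so that $\E\hat f_t=D_t^{-1}\E[\psi\psi']D_t\bar s_t$. The vector $D_t^{-1}(y_t-y^*)$ lies in the range of $\Pi_t$ and has Euclidean norm at most $M^2T$. Also $\|\Pi_tD_t\bar s_t\|_2\le2\sigma$, because $y_t+D_tx\in\Y$ for every unit vector $x$ in that range. Hence, given the past,
\[
|(y_t-y^*)'(\E\hat f_t-\bar s_t)|\le4\sigma M^4Te^{-r^2/2}\le\sigma/T .
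\]
The master receives $\hat f_t-\beta_t$ and uses the rate $1/(2H+8\sigma r^2)$. We have $|y_t(j)\hat f_t(j)|\le4\sigma r^2$, and each slot has at most $1+\log_2T$ nonzero bonuses. Since $H\ge\sigma\sqrt T$, the right side of (\ref{eq:lb}) is $\tilde O(MH)$. So is $\sum_t\beta_t'y_t$. The first term of (\ref{eq:two}) is therefore at most
\[
\tilde O(MH)-\E\sum_t\beta_t'y^* .
\]
The bonuses cancel, and $MH=\tilde O(\sigma\sqrt{nkT})$.

\emph{Running time.} Each slot update is a bisection on one Lagrange multiplier, and the lists have total length at most $rn$. Computing $\Pi_t$ takes $O(M^3)$ operations. The master's update is a convex program in $M$ variables. After dividing the coordinates by those of $y_1$, its domain lies in $[1/T,M]^M$. There the gradient and the Hessian of the regularizer, and the inverse of the Hessian, are polynomially bounded. Accuracy inverse polynomial in $nT$ thus preserves the regret bound, and is achieved in $\tilde O(M^3)$ operations by the cutting plane method of \cite{LSW}.
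\end{proof}

\section{Future Work}

Theorem~\ref{thm:dual} leaves a gap of $\log n$, and Theorem~\ref{thm:general} a larger power of it. We have not determined the regret up to a constant factor.

Our lower bound also needs an offset comparable to the range of the losses. The adversary may be unable to create one when the weights sum to zero, or when the losses are sparse. The upper bounds remain valid there, but the player may be able to choose rankings with unusually low noise. A formula for that setting would have to account for this additional way of buying information.

\appendix
\section{Derivations for Lemma~\ref{lem:regimes} and the Examples}\label{app}

\paragraph{Proof of Lemma~\ref{lem:regimes}.} Write $\bar a=a_{\lceil n/2\rceil}$. Given a move $(s,\xi)$ of the game in Section~\ref{sec:def}, put
\[
\lambda=\frac{\xi-\bar a\,\one's}{\one'a}.
\]
Then $a_\pi'(s+\lambda\one)=c_\pi's+\xi$ for every $\pi$.

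(1) The rearrangement inequality gives $\|c\|_*\le1$. So $(s+\lambda\one)/2$ is a legal move of the dual regime.

Conversely, let $s$ be a move of the dual regime, with sorted entries $s_{(1)}\ge\dots\ge s_{(n)}$, and let $x=s-s_{(\lceil n/2\rceil)}\one$. The largest and smallest losses of a ranking differ by
\[
\sum_{j\le\lceil n/2\rceil}(a_j-a_{n+1-j})(s_{(j)}-s_{(n+1-j)})\le2 .
\]
The interval $[c_{n+1-j},c_j]$ contains zero and all but at most $2j-2$ entries of $c$. So $b_{2j-1}\le a_j-a_{n+1-j}$, and likewise $x^*_{2j-1}\le s_{(j)}-s_{(n+1-j)}$. Hence $\|x\|\le2\sum_jb_{2j-1}x^*_{2j-1}\le4$. The number $\xi=a_\pi's-c_\pi'x$ does not depend on $\pi$, and $|\xi|\le5$. Thus $(x,\xi)/5$ is a legal move of the game in Section~\ref{sec:def}.

(2) Since $a\ge0$, we have $n\bar a\le2\|a\|_1=\sigma$. Since a median minimizes the sum of absolute deviations, $\|c\|_*=\|c\|_1\le\|a\|_1$. A vector $s\in[0,1]^n$ therefore gives the legal move $(s,\bar a\,\one's)$. Conversely, a legal move $(s,\xi)$ has $|\lambda|\le4$, so $(s+\lambda\one)/10+\one/2\in[0,1]^n$. This rescales the losses and adds a known constant. \qed

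\paragraph{Table~\ref{tab}.} We always have $\Lambda\le\min\{T,n\sqrt T\}$. For the first row take $k=\lfloor n/4\rfloor$. Up to powers of $\log n$, the three terms of (\ref{eq:Lambda}) are then $T$, $(nT)^{2/3}$ and $n\sqrt T$, and the middle one is a weighted geometric mean of the other two. The last row is similar, with $k=m$.

For $a_j=j^{-\alpha}$ we have $b_k=O(k^{-\alpha})$ for all $k$, and $b_k=\Theta(k^{-\alpha})$ for $k\le n/4$. If $\alpha>1/2$, then $\|b\|_2=\Theta(1)$. For $\alpha\le1$, all three terms are maximized up to logarithms at $k=\lfloor n/4\rfloor$. For $\alpha>1$ they have orders
\[
k^{1-\alpha}T,\qquad k^{2(1-\alpha)/3}n^{1/3}T^{2/3},\qquad\sqrt{nkT}.
\]
The last two meet at $k=(T/n)^{1/(4\alpha-1)}$, and the first is no smaller there if $k\ge1$. Restricting this $k$ to $[1,n/4]$ gives the third row. For $a_j=2^{-j}$ the corresponding crossing is at $k=\Theta(\log(2+T/n))$.

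\paragraph{The hypercube example.} For $a_j=j^{-3/4}$ we have $\sigma=\Theta(n^{1/4})$. Up to constants, $k=\lfloor n/4\rfloor$ maximizes all three terms of $\Gamma$. The choice $j=1$ is optimal in $E_k$ up to constants, because it maximizes both $jb_j^2$ and $jb_j^2/\rho_j$ up to constants. So $E_k$ has the order of $\min_{0<q\le1}\{qT+n\sqrt{T/q}\}$, and
\[
\Gamma=\Theta\Big(\min\big\{n^{1/4}T,\ \ n\sqrt T+(nT)^{2/3},\ \ n^{5/4}\sqrt T\big\}\Big).
\]

\end{document}
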